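# Local Optimality Tests for Optimal Control Problems with Non-unique Minimizers: Finite Order Conditions and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sufficient conditions for problems with non-unique minimizers take a family of constant cost extremals as given. We ask whether local optimality can be tested without this input. We consider polynomial problems without inequality constraints, and extremals that satisfy the strengthened Legendre condition and a controllability condition. On each compact set of such extremals, variations of one finite order decide whether an extremal is a locally unique weak minimizer, a non-unique one, or not a minimizer. For steady states of periodic problems with rational data, in any number of independent variables, this gives an algorithm that halts unless the steady state is a non-unique minimizer. Our main result is that this exception cannot be removed. With three or more independent variables, local optimality is undecidable in fixed dimension and degree, even though each minimizing instance lies on a smooth family of minimizers with transversally coercive second variation. With one independent variable, decidability remains open. There we prove coNP-hardness in fixed dimension, and give an example whose non-optimality first appears at order 3,590,550,200.

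## I. INTRODUCTION

An extremal delivered by a numerical or analytical method still has to be tested for local optimality. The classical second order test certifies local uniqueness along with optimality, so it is silent when minimizers come in continua, as they do in periodic control. Gavriel and Vinter [1], [2] extended the test to this situation. They require a smooth family of constant cost extremals through the nominal one, and coercivity of the second variation transversal to the family. The family is an input to their test. When no known symmetry supplies it, one would like a test that does without it and settles every case.

We study this question for polynomial data, under the Legendre and controllability hypotheses of [1]. A necessary and sufficient test of finite order exists on every compact set of extremals, with no family supplied (Theorem 1). For steady states of periodic problems with rational data, successive orders eventually recognize every locally unique minimizer and every non-minimizer. Non-unique minimizers are different: in three independent variables, no algorithm separates even those of the kind treated in [1] from non-minimizers (Theorem 2). Within this class, non-uniqueness is therefore the exact obstruction to testing local optimality. For ordinary differential equations we prove lower bounds but not undecidability (Theorem 3).

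Second order conditions for periodic or non-isolated minimizers are also given in [3]–[6]. In finite dimensions, local optimality for polynomials is NP-hard to test [7], but it is decidable by Tarski's theorem whether or not the minimizer is unique. Its determination by Taylor polynomials is studied in [8]. Theorem 1 combines classical finite dimensional reductions [9], [10] with uniform asymptotics of subanalytic functions [11]. A finite but non-computable cutoff, like the one found here, occurs in a different setting in [12].

Undecidable problems for algebraic differential equations are described in [13]. Korda [14] and Shevchenko, Liu and Liu [15] recently proved that stability properties of polynomial vector fields are undecidable. Those properties involve unbounded time, whereas our problems have a compact domain and a second variation with finite dimensional kernel.

The device of expressing Diophantine solvability through a mean value of theta functions, generated by a polynomial differential system, appears in [15], on a torus whose dimension grows with the number of equations and unknowns. Theorem 3 adapts it. For Theorem 2 we instead run a counter machine in the Fourier modes of an elliptic system, and use one theta function to check the whole computation. The check is inspired by the quadratic pairs used for vector addition systems in [16].

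Consider the problem

$$
(P)\quad\begin{cases}\text{minimize } J(x,u)=\int_0^T L(x(t),u(t))\,dt\\ \text{subject to } \dot x=f(x,u)\ \text{a.e.},\quad m(x(0),x(T))=0,\end{cases}
$$

over Lipschitz states $x$ and essentially bounded controls $u$. The data $L,f,m$ are real polynomials. We write $w=(x,u)$ and $H(w,p)=p\cdot f(w)+L(w)$. An *extremal* is an admissible process $\bar w$, together with a costate $\bar p$, that satisfies the adjoint equation, the transversality conditions and $H_u=0$.

We call $\bar w$ a *minimizer* if $J(w)\ge J(\bar w)$ for all admissible $w$ close to $\bar w$ in $L^\infty$. It is *locally unique* if the inequality is strict for $w\ne\bar w$, and *non-unique* otherwise. The *type* of $\bar w$ is $+$, $0$ or $-$ according as it is a locally unique minimizer, a non-unique minimizer, or not a minimizer.

## II. MAIN RESULTS

An extremal of $(P)$ is *regular* if it satisfies the following hypotheses, which correspond to $(H_4)$ and $(H_5)$ of [1].

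**Hypotheses.**

(H1) $\bar u$ is continuous, and $H_{uu}\ge\epsilon I$ along the extremal for some $\epsilon>0$.

(H2) The pair $(A,B)=(f_x(\bar w),f_u(\bar w))$ is controllable on $[0,T]$.

We also consider periodic problems in $r\ge1$ independent variables. Let $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$, and let $\langle\cdot\rangle$ denote the mean over $\mathbb T^r$. The problem is

$$
(P_r)\quad\begin{cases}\text{minimize } J(x,u)=\langle L(x,u)\rangle\\ \text{subject to } \nabla x=f(x,u)\ \text{a.e. on }\mathbb T^r,\end{cases}
$$

with $L,f$ polynomial and $f(0)=0$, $L(0)=0$, $\nabla L(0)=0$. Here the nominal extremal is always the zero process, with zero costate. It is *regular* if $L_{uu}(0)>0$ and either $r=1$ and (H2) holds, or $f(x,u)=F(x)+u$. Problem $(P_1)$ is the usual periodic control problem.

Let $\|\cdot\|$ be the $L^2$ norm. For $N\ge2$ define

$$
\lambda_N=\liminf\frac{J(w)-J(\bar w)}{\|w-\bar w\|^N}\in[-\infty,+\infty],\tag{1}
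$$

where admissible $w\ne\bar w$ tend to $\bar w$ in $L^\infty$. Clearly $\lambda_N>0$ implies type $+$, and $\lambda_N<0$ implies type $-$. The condition $\lambda_2>0$ is quadratic growth.

To speak of compact sets of extremals, fix the dimensions, a degree bound, and $T$ or $r$. Convergence then means convergence of the coefficients of the data, together with uniform convergence of $(\bar w,\bar p)$.

**Theorem 1 (Finite order test).** *Consider regular extremals of $(P)$ or $(P_r)$.*

*(a) Each has an associated analytic function $\Phi$ of finitely many variables. The sign of $\lambda_N$ is determined by finitely many polynomial inequalities in the Taylor coefficients of $\Phi$ of order at most $N$ and, for $(P)$, the coefficients of $m$ and the endpoints of $\bar x$.*

*(b) For each compact set $\mathcal K$ of regular extremals there is an integer $N(\mathcal K)$ such that the sign of $\lambda_N$ equals the type, for all members of $\mathcal K$ and all $N\ge N(\mathcal K)$.*

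*(c) For $(P_r)$ with rational coefficients, the sign of $\lambda_N$ is computable from $N$ and the data. Hence an algorithm halts with the correct type whenever the type is $+$ or $-$.*

Part (b) needs neither a family of extremals nor coercivity, and the set of minimizers may be singular. But it does not say how to find $N(\mathcal K)$, and the algorithm in (c) never halts on a non-unique minimizer. The next theorem shows that these limitations are unavoidable.

Call zero a *Morse–Bott minimizer* if it lies on an analytic manifold of minimizers of equal cost, of positive finite dimension, and the second variation is coercive on the orthogonal complement of the tangent space. This is the situation addressed in [1]. Our constructions have the form

$$
\text{minimize }\langle|u|^2+V(x)\rangle\quad\text{subject to }\nabla x=F(x)+u,\tag{2}
$$

so they are automatically regular.

**Theorem 2 (Undecidability).** *Take $r\ge3$. There are a $\Sigma^0_1$-complete set $S$ of positive integers and problems $(P_r^\nu)$, $\nu=1,2,\dots$, of the form (2), with the following properties. The state dimension is fixed, $\deg F\le3$, $\deg V\le4$, and the coefficients are integer polynomials in $\nu$. Moreover:*

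*(i) if $\nu\notin S$, zero is a Morse–Bott minimizer;*

*(ii) if $\nu\in S$, zero is not a minimizer.*

Three consequences follow for regular problems $(P_r)$ with rational data and $r\ge3$.

- The problems of type $0$ form a $\Pi^0_1$-complete set, whereas those of types $+$ and $-$ are recursively enumerable.
- No sufficient condition that can be verified by a finite computation covers all Morse–Bott minimizers. Otherwise the complement of $S$ would be recursively enumerable.
- For $\nu\in S$, the least $N$ with $\lambda_N<0$ is not bounded by any computable function of $\nu$. Otherwise Theorem 1(c) would decide $S$.

Arithmetic already enters in the setting of [1].

**Theorem 3 (One independent variable).** *Take integers $\kappa$ and $\omega_1,\dots,\omega_s\ne0$, and consider*

$$
\omega_1z_1^2+\dots+\omega_sz_s^2=\kappa,\qquad z\in\mathbb Z^s.\tag{3}
$$

*There is a problem $(P_1)$ of the form (2), with integer coefficients affine in $(\omega,\kappa)$, and with dimension and degree depending only on $s$, such that:*

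*(i) if (3) has no solution, zero is a Morse–Bott minimizer and the hypotheses of the first theorem of [1] hold;*

*(ii) otherwise zero is not a minimizer, and $\lambda_N<0$ if and only if $N\ge4(1+\min|z|^2)$, the minimum being over the solutions of (3).*

*In particular, local optimality for regular problems $(P_1)$ is coNP-hard in a fixed dimension and degree.*

## III. EXAMPLE

Define vector fields on $\mathbb C^6$, with coordinates $x_0,\dots,x_5$, by

$$
\begin{aligned}
V_-&=\big((1+x_0)x_1,\ x_2,\ x_3,\ x_4,\ (1+x_5-12x_2)x_3,\ 0\big),\\
V_+&=\big((1+x_0)\beta,\ V_-\beta,\ V_-^2\beta,\ V_-^3\beta,\ V_-^4\beta,\ 4((1+x_5)x_2-6x_2^2-x_4)\big).
\end{aligned}
$$

Here $\beta=x_2+x_1^2$, and $V_-$ acts on $\beta$ as a derivation. Both fields have degree at most three.

For a positive integer $d$, minimize $\langle|u|^2-|c|^4\rangle$ over $2\pi$-periodic solutions of

$$
\begin{aligned}
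\dot x^1&=iV_+(x^1)+u_1,&\dot W^1&=x^1+u_2,\\
\dot x^2&=-id\,V_+(x^2)+u_3,&\dot W^2&=x^2+u_4,\\
\dot\zeta&=i\zeta+u_5,&\dot c&=u_6,\\
\dot W^0&=\zeta(1+x^1_0)(1+x^2_0)-c+u_7.
\end{aligned}
$$

The variables $x^1,x^2,W^1,W^2$ lie in $\mathbb C^6$ and $\zeta,c,W^0$ lie in $\mathbb C$, so there are 54 real states. This is the problem of Theorem 3 for the Pell equation $z_1^2-dz_2^2=-1$. For every $d$, the second variation at zero is nonnegative, has a kernel of real dimension 36, and is coercive transversal to that kernel.

For $d=34$ the equation has no integer solution, since the continued fraction of $\sqrt{34}$ has even period. The kernel is then tangent to a family of minimizers, and the test of [1] applies.

For $d=61$ the least solution is $(29718,3805)$. Zero is not a minimizer, but $\lambda_N=0$ for

$$2\le N<4(1+29718^2+3805^2)=3{,}590{,}550{,}200 .$$

For $d=5^{2j+1}$ the least positive solution satisfies $z_1+z_2\sqrt d=(2+\sqrt5)^{5^j}$ [17]. Along this sequence the order required grows exponentially in $\sqrt d$.

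## IV. PROOFS

The letters $C$ and $\gamma$ denote positive constants. We write $\mathcal A$ for the Banach algebra of functions on $\mathbb T^r$ with absolutely summable Fourier coefficients.

### A. Proof of Theorem 1

Fix a regular extremal $(\bar w,\bar p)$, with coefficient vector $\pi_0$. For $h=(y,v)$ put

$$Gh=\dot y-Ay-Bv,\qquad Q(h)=\int h^TH_{ww}(\bar w,\bar p)h .$$

For $(P_r)$, read $\nabla y$ for $\dot y$ and means for integrals.

*Step 1: coercivity in finite codimension.* We construct a linear map $\Pi$ of finite rank such that

$$
Q(h)+C\|Gh\|^2\ge\gamma\|h\|^2\quad\text{whenever }\Pi h=0.\tag{4}
$$

The Legendre condition gives $h^TH_{ww}h\ge\frac\epsilon2|v|^2-C|y|^2$ pointwise.

For $(P)$, take a partition $0=t_0<\dots<t_M=T$ of mesh $\tau$, and put $\Pi h=(y(t_0),\dots,y(t_M))$. If $\Pi h=0$ and $\tau$ is small, Poincaré's inequality gives $\|y\|\le C\tau(\|v\|+\|Gh\|)$. This proves (4) for small $\tau$.

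For $(P_r)$, the operator $G$ acts on the Fourier mode $k$ by a matrix $G_k$. These matrices have right inverses bounded uniformly in $k$. This is immediate if $B=I$. If $r=1$, each $G_k$ is onto by the Hautus test, and $(ik-A)^{-1}$ is bounded for large $|k|$.

Let $\Pi$ be the orthogonal projection onto the real trigonometric polynomials in $\ker G$ with frequencies $|k|<K$. If $\Pi h=0$, then $|h_k|\le C|G_kh_k|$ for $|k|<K$. For $|k|\ge K$ and $K$ large, we have $|y_k|\le C_0K^{-1}(|v_k|+|G_kh_k|)$, with $C_0$ independent of $K$. Thus (4) holds for large $K$.

*Step 2: reduction.* For $(\pi,\xi)$ near $(\pi_0,\Pi\bar w)$ we construct $w(\pi,\xi)$ and $p(\pi,\xi)$, analytic with values in $L^\infty$. They satisfy the dynamics with coefficients $\pi$, the equation $\Pi w=\xi$, and

$$
\int\big(H_w(w,p)\cdot h-p\cdot\dot y\big)=0\quad\text{whenever }\Pi h=0.\tag{5}
$$

For $(P)$, hypothesis (H1) allows us to solve $H_u=0$ locally for $u$, as an analytic function of $(x,p,\pi)$. Hence $A$ and $B$ are analytic in $t$. Take the partition fine enough that one such solution serves on each subinterval.

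Let $(y,v,q)$ solve the linearized extremal equations on $[t_j,t_{j+1}]$, with $y=0$ at both ends. Extend $h=(y,v)$ by zero. Integration by parts gives $Q(h)=0$, so $h=0$ by (4). Then $\dot q=-A^Tq$ and $B^Tq=0$ on the subinterval. By analyticity these relations extend to $[0,T]$, so $q=0$ by (H2).

Thus $\partial x(t_{j+1})/\partial p(t_j)$ is invertible for the Hamiltonian flow. The implicit function theorem gives a locally unique extremal arc joining $\xi_j$ to $\xi_{j+1}$. Concatenating these arcs gives (5).

For $(P_r)$, keep $\pi$ within the normalization $f(0)=0$, $L(0)=0$, $\nabla L(0)=0$, and solve

$$
w=\xi+h,\quad\Pi h=0,\quad\nabla x=f(w),\quad(I-\Pi)\big(H_w(w,p)+(\operatorname{div}p,0)\big)=0 .
$$

Identify $Q$ with its matrix. The linear system for $(h,p)$ is

$$
Gh=\rho,\qquad(I-\Pi)Qh-G^*p=\rho',\qquad\text{where }\Pi\rho'=0 .
$$

It splits into Fourier modes. In each mode, the bounded right inverse of $G_k$ determines the part of $h_k$ orthogonal to $\ker G_k$. Inequality (4) determines the part in $\ker G_k$. The adjoint of the right inverse then determines $p_k$. Hence $|h_k|+|p_k|\le C(|\rho_k|+|\rho'_k|)$, uniformly in $k$.

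All remaining terms are polynomial and contain no derivatives. The analytic implicit function theorem in $\mathcal A$ therefore applies.

In both cases define $\Phi(\pi,\xi)=J_\pi(w(\pi,\xi))$.

*Step 3: comparison.* Let $|\pi-\pi_0|\le\delta$, and let $w$ satisfy the dynamics with $\|w-\bar w\|_\infty\le\delta$. Put $\xi=\Pi w$, $\hat w=w(\pi,\xi)$, $p=p(\pi,\xi)$ and $h=w-\hat w$. The dynamics give $\|Gh\|\le C\delta\|h\|$. By (5) and then (4), for small $\delta$,

$$
\begin{aligned}
J_\pi(w)-\Phi(\pi,\xi)&=\int\big(H(w,p)-H(\hat w,p)-H_w(\hat w,p)\cdot h\big)\\
&=\tfrac12Q(h)+O(\delta)\|h\|^2\ \ge\ \tfrac\gamma4\|h\|^2 .
\end{aligned}\tag{6}
$$

Let $Z_\pi$ be the set of $\xi$ satisfying the boundary constraint. For $(P_r)$ it is the whole space.

Take a regular extremal $\tilde w$, with coefficients $\pi$, close to the nominal one. By local uniqueness, $\tilde w=w(\pi,\tilde\xi)$ with $\tilde\xi=\Pi\tilde w$. For admissible $w$ near $\tilde w$ and $\xi=\Pi w$,

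$$
|\xi-\tilde\xi|\le C\|w-\tilde w\|,\qquad\|w(\pi,\xi)-\tilde w\|_\infty\le C|\xi-\tilde\xi|.\tag{7}
$$

For $(P)$, the first bound uses the dynamics to control $x-\tilde x$ in $H^1$.

By (6) and (7), $\tilde w$ has the same type as $\tilde\xi$ has for $\Phi(\pi,\cdot)$ on $Z_\pi$. Also $\lambda_N$ has the same sign as

$$
\ell_N=\liminf_{Z_\pi\ni\xi\to\tilde\xi}\frac{\Phi(\pi,\xi)-\Phi(\pi,\tilde\xi)}{|\xi-\tilde\xi|^N}.
$$

Indeed, testing with $w(\pi,\xi)$ shows that $\lambda_N>0$ implies $\ell_N>0$, and that $\ell_N<0$ implies $\lambda_N<0$. The converses follow from (6), (7) and $\|w-\tilde w\|\le\|h\|+C|\xi-\tilde\xi|$, since $N\ge2$.

Replacing $\Phi$ by its Taylor polynomial of degree $N$ does not change $\ell_N$. The Tarski–Seidenberg theorem now gives (a).

*Step 4: a uniform order.* Put

$$
\eta(\pi,\tilde\xi,s)=\min\{\Phi(\pi,\xi)-\Phi(\pi,\tilde\xi):\ \xi\in Z_\pi,\ |\xi-\tilde\xi|=s\},
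$$

with value $1$ if the set is empty. For $(\pi,\tilde\xi)$ in a small closed box and $s$ small, this function is globally subanalytic.

We use the following property of such functions [11, Prop. 5.2]. There is a finite set $\mathcal R\subset\mathbb Q$ such that, for each parameter value, either $\eta=0$ for all small $s>0$, or $\eta/s^\rho$ has a finite nonzero limit as $s\downarrow0$ for some $\rho\in\mathcal R$.

For $N\ge\max\mathcal R$, the sign of $\ell_N$ is therefore the sign of $\eta$ for small $s$, which is the type. A finite cover of $\mathcal K$ proves (b).

*Step 5: computation.* For $(P_r)$ with rational data, a suitable $K$ is computable, and the range of $\Pi$ has a basis with rational coefficients. Each homogeneous term of $w(\pi_0,\xi)$ and $p(\pi_0,\xi)$ is a trigonometric polynomial, found from earlier terms by linear algebra over $\mathbb Q(i)$.

The Taylor coefficients of $\Phi$ are thus computable rational numbers, and Tarski's algorithm finds the sign of $\ell_N$. Compute it for $N=2,3,\dots$, stopping at the first nonzero sign. By (b), applied to a single extremal, this halts exactly for types $+$ and $-$. ∎

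### B. The theta system

For small $a,b\in\mathbb C$, let

$$
\theta(a,b)=\sum_{z\in\mathbb Z}a^{z(z+1)/2}\,b^{z(z-1)/2},\qquad\partial_\pm=a\partial_a\pm b\partial_b .
$$

With $E_2$ and $E_4$ the normalized Eisenstein series, put

$$
X=\big(\theta-1,\ \partial_-\log\theta,\ \dots,\ \partial_-^4\log\theta,\ E_2(ab)-1\big).
$$

This map is holomorphic near the origin, and $X(0)=0$.

**Lemma 1.** *We have $\partial_\pm X=V_\pm(X)$.*

*Proof.* Put $q=ab$. Jacobi's triple product is

$$\theta=\prod_{j\ge0}(1+aq^j)(1+bq^j)(1-q^{j+1}).$$

It gives $X_2=\sum_{j\in\mathbb Z}aq^j(1+aq^j)^{-2}$. Hence $\mathcal P=E_2/12-X_2$ is $(2\pi i)^{-2}$ times the Weierstrass function with nome $q$ and multiplicative argument $-a$ [18, Ch. I, §6]. The Weierstrass equation reads

$$
\partial_-^2\mathcal P=6\mathcal P^2-E_4/24 .\tag{8}
$$

Applying $\partial_-$ gives $\partial_-X_4=(E_2-12X_2)X_3$. The other components of $\partial_-X$ follow from the definitions.

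The operators $\partial_-$ and $\partial_+$ multiply the $z$th term of $\theta$ by $z$ and $z^2$ respectively. So $\partial_+\log\theta=X_2+X_1^2$. Since the operators commute, this gives the first five components of $\partial_+X$. Finally, Ramanujan's identity [19] and (8) give

$$
\partial_+E_2=(E_2^2-E_4)/6=4(E_2X_2-6X_2^2-X_4).\qquad∎
$$

The linear parts of the two fields are

$$
V_-'x=(x_1,x_2,x_3,x_4,x_3,0),\qquad V_+'x=(x_2,x_3,x_4,x_3,x_4,4x_2-4x_4).
$$

Put $e_\pm=(1,\pm1,1,\pm1,1,0)$ and $U=\{x_3=x_4=0\}$. Then $\mathbb C^6=\mathbb Ce_+\oplus\mathbb Ce_-\oplus U$, and

$$
V_+'e_\pm=e_\pm,\qquad V_-'e_\pm=\pm e_\pm,\qquad X=ae_++be_-+O(|a|^2+|b|^2).\tag{9}
$$

Every linear combination of $V_+'$ and $V_-'$ preserves $U$ and is nilpotent on it.

### C. From networks to optimal control problems

Write $D_j=-i\partial_j$. A *network* on $\mathbb T^r$ is a finite list of equations for complex valued functions, of the following kinds.

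- **Oscillators:** $D_j\zeta=\kappa_j\zeta$ for all $j$, where $\kappa\in\mathbb Z^r$.
- **Theta blocks:** $D_jx=\omega_jV_+(x)+\omega_j'V_-(x)$ for all $j$, and $\langle x\rangle=0$. Here $\omega,\omega'\in\mathbb Z^r$, and the segment joining $\omega-\omega'$ to $\omega+\omega'$ avoids $0$.
- **Elliptic blocks:** $(1-\Delta)\phi=g$.
- **One output:** $c=\langle g\rangle$.

Each $g$ is a polynomial with Gaussian integer coefficients and no constant term. Its arguments are the unknowns of the first three kinds and the first derivatives of the elliptic unknowns. The elliptic blocks are ordered, and the linear part of each right side involves no elliptic unknowns except earlier ones.

A network has a family of solutions, analytic in a vector $\alpha$ of small amplitudes. An oscillator is a constant multiple of $e^{i\kappa\cdot t}$. By Lemma 1, a theta block is solved by

$$x=X\big(ae^{i(\omega+\omega')\cdot t},\,be^{i(\omega-\omega')\cdot t}\big).$$

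This has zero mean by the segment condition, and

$$
1+x_0=\sum_{z\in\mathbb Z}a^{z(z+1)/2}b^{z(z-1)/2}e^{i(\omega z^2+\omega'z)\cdot t}.\tag{10}
$$

Put $\Omega=(1-\Delta)^{-1}$. The elliptic blocks take the form $(\phi,\nabla\phi)=(\Omega g,\nabla\Omega g)$. They are solved by the implicit function theorem in $\mathcal A$, since the multipliers are bounded and the linear part is triangular. The output is then an analytic function $c(\alpha)$.

**Proposition 1.** *Each network gives a problem (2) with integer coefficients, with the following properties. If $c(\alpha)\equiv0$, zero is a Morse–Bott minimizer. If $c(\alpha)$ vanishes to finite order $\sigma$ at the origin, then $\lambda_N=0$ for $2\le N<4\sigma$, and $\lambda_N<0$ for $N\ge4\sigma$.*

*Proof.* We regard complex variables as pairs of real ones. To *attach* a state $W\in\mathbb C^r$ to a polynomial $\tilde g$ means to impose $\partial_lW_j=\delta_{lj}\tilde g+u_{lj}$. Integration by parts gives

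$$
\Big\langle\sum_{l,j}|u_{lj}|^2-(r-1)|\tilde g|^2\Big\rangle=\|\operatorname{div}W-\tilde g\|^2+\sum_{l<j}\|\partial_lW_j-\partial_jW_l\|^2.\tag{11}
$$

The dynamics are defined as follows.

- Add a separate control to each first order oscillator and theta equation.
- Attach a state to each component of each theta block.
- For an elliptic block, attach a state $W$ to $\phi-g$ and impose $\nabla\phi=W+u$. Replace $\nabla\phi$ by $W$ wherever it occurs in a polynomial $g$.
- For the output, impose $\nabla c=u$ and attach a state to $g-c$.

Take

$$L=|u|^2-(r-1)\sum|\tilde g|^2-|c|^4,$$

where the sum is over the attached states.

Let $y$ be the full state. By (11),

$$
J=\|R(y)\|^2-\langle|c|^4\rangle .
$$

Here $R(y)$ lists the residuals of the gradient equations for $\zeta,x,\phi,c$, together with the divergence and curl residuals in (11). We have $R(y)=\Lambda y+\mathcal N(y)$. The term $\mathcal N$ is a polynomial without derivatives, vanishing to second order. The operator $\Lambda$ has constant coefficients, and its principal part $\Lambda_1$ satisfies $\|\Lambda_1h\|=\|\nabla h\|$. Fourier expansion shows that $\ker\Lambda$ is finite dimensional, and that

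$$
\|\Lambda h\|\ge\gamma\|h\|_{H^1}\quad\text{for }h\perp\ker\Lambda .\tag{12}
$$

The equations $\operatorname{div}W=\tilde g$, $\operatorname{curl}W=0$ are solvable exactly when $\langle\tilde g\rangle=0$. They then determine $W$ up to a constant. Enlarge $\alpha$ to include these constants for the states attached to theta blocks and to the output. The network solutions then give a family $y^\alpha$, analytic with values in $C^1$, such that $y^0=0$ and $R(y^\alpha)=0$.

The derivative of this family at $0$ is an isomorphism onto $\ker\Lambda$. To see this, consider $\Lambda h=0$ block by block.

- An oscillator contributes its amplitude.
- A theta block has zero mean. Its Fourier coefficient at $k\ne0$ satisfies $k_jh_k=(\omega_jV_+'+\omega_j'V_-')h_k$ for all $j$. The $U$ component vanishes by nilpotency. By (9), only $e_\pm$ at the frequencies $\omega\pm\omega'$ remain, and these correspond to $a$ and $b$.
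- The elliptic blocks are then determined in order, and so is $c$.
- The other attached states contribute their constants.

Now let $\|y\|_\infty\le\delta$, with $\delta$ small. By the inverse function theorem, there is $\alpha$ with $|\alpha|\le C\|y\|$ such that $h=y-y^\alpha$ is orthogonal to $\ker\Lambda$. Pointwise,

$$
R(y)=\Lambda h+O(\delta)|h|,\qquad|c|^4\le8|c(\alpha)|^4+C\delta^2|h|^2 .
$$

Together with (12), this gives

$$
J(y)\ge\tfrac{\gamma^2}4\|h\|_{H^1}^2-8|c(\alpha)|^4,\qquad J(y^\alpha)=-|c(\alpha)|^4 .\tag{13}
$$

If $c(\alpha)\equiv0$, the $y^\alpha$ are minimizers of cost zero. The quadratic part of $J$ is $\|\Lambda h\|^2$, so (12) gives the required coercivity.

If $c$ has order $\sigma$, then (13) gives $J(y)\ge-C\|y\|^{4\sigma}$. It also gives $J(y^\alpha)\le-\gamma|\alpha|^{4\sigma}$ along a suitable ray. These two bounds prove the assertions about $\lambda_N$. ∎

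### D. Proof of Theorem 2

We take $r=3$. For larger $r$, pad all frequencies with zeros.

*Step 1: an increasing map.* We use the prime encoding of Minsky [20] and Conway [21]. Take a register machine with $\Sigma_1^0$-complete halting set. Assign distinct primes to its instructions and registers, with the prime $\mu$ assigned to the halting instruction. Encode a configuration by the instruction prime times the register primes raised to the register contents.

One step multiplies the code by a rational factor that depends only on which assigned primes divide it. Use the factor $1$ for the halting instruction, and for integers not divisible by exactly one instruction prime. Then multiply every factor by one further, sufficiently large prime. This does not affect divisibility by the assigned primes.

We obtain a map $\Gamma$ of the positive integers such that $\Gamma(n)>n$, the ratio $\Gamma(n)/n$ has some period $M$, and

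$$
S=\{\nu:\ \mu\text{ divides }\Gamma^j(\nu)\text{ for some }j\ge0\}
$$

is $\Sigma_1^0$-complete.

*Step 2: the network.* Write $\zeta[\kappa]$ for an oscillator of frequency $\kappa$, each occurrence having its own amplitude. For $1\le\rho\le M$ put $\Gamma_\rho=\Gamma(\rho+M)-\Gamma(\rho)$. Consider

$$
\begin{aligned}
\psi_\rho&=\Omega\big(\zeta[-\rho,\Gamma(\rho),0]+\zeta[-M,\Gamma_\rho,0]\,\psi_\rho\big),\\
\psi&=\Omega\Big(\sum_\rho\psi_\rho+\zeta[0,0,1]\,\Omega(D_2^2-D_1^2-D_3)\psi\Big),\\
\phi&=\Omega\big(\zeta[\nu,0,\nu^2]+\psi\phi+\zeta[1,-1,0]\,\Omega(D_1+1)D_2\phi\big),\\
c&=\langle\phi\,(1+x_0)\rangle .
\end{aligned}\tag{14}
$$

Here $x$ is a theta block with $\omega=(0,0,-\mu^2)$ and $\omega'=(-\mu,0,0)$.

To remove the second derivatives, add the elliptic blocks $\Omega\psi$, $\Omega D_1\psi$ and $\Omega D_2\psi$ after $\psi$, and $\Omega D_2\phi$ after $\phi$. Then (14) is a network in which every $g$ has degree at most two. The problem supplied by Proposition 1 has $\deg F\le3$ and $\deg V\le4$, and $\nu$ enters only through one frequency. It remains to show that $c(\alpha)\not\equiv0$ exactly when $\nu\in S$.

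*Step 3: expansion.* Expand (14) in the amplitudes by iteration. Each Taylor coefficient is a finite sum, and $\Omega$ contributes only positive factors.

The function $\sum_\rho\psi_\rho$ has nonnegative coefficients, and its frequencies are $(-n,\Gamma(n),0)$ for $n\ge1$. In the equation for $\psi$, raising the third frequency from $l$ to $l+1$ carries the factor $\Gamma(n)^2-n^2-l$. So $\psi$ also has nonnegative coefficients, and its frequencies are exactly

$$
(-n,\Gamma(n),l),\qquad n\ge1,\quad0\le l\le\Gamma(n)^2-n^2 .\tag{15}
$$

The terms of $\phi$ are indexed by finite walks in $\mathbb Z^3$ starting at $(\nu,0,\nu^2)$. There are two kinds of move from a point $k$:

- a *jump* adds a vector (15), with a positive weight;
- a *transfer* adds $(1,-1,0)$, with weight a positive multiple of $(k_1+1)k_2$.

By (10), the walks contributing to $c$ are those of nonzero weight that end at $(\mu z,0,\mu^2z^2)$ for some $z\in\mathbb Z$. Call these walks *accepting*.

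*Step 4: there is no cancellation.* Consider an accepting walk, and put $s=k_1+k_2$.

We have $k_2\ge0$ throughout, since jumps increase $k_2$ and a transfer from $k_2=0$ has weight zero. Jumps increase $s$ and transfers preserve it. The final value of $k_1$, which equals $s$, is therefore positive.

It follows that $k_1\ge0$ throughout. Indeed, jumps decrease $k_1$ and a transfer from $k_1=-1$ has weight zero, so a negative $k_1$ would remain negative.

Every accepting walk thus has positive weight. Hence $c\not\equiv0$ exactly when an accepting walk exists.

*Step 5: accepting walks compute $\Gamma$.* The quantity $e=s^2-k_3$ vanishes at both ends of an accepting walk, and transfers preserve it.

Consider a jump (15) from a point $k$. By Step 4, $n\le k_1\le s$. Put $\chi=\Gamma(n)-n>0$. Then $l\le2n\chi+\chi^2$, so the jump changes $e$ by

$$
2s\chi+\chi^2-l\ \ge\ 2\chi(s-n)\ \ge\ 0 .
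$$

The total change is zero, so every jump has $n=s$, and replaces $s$ by $\Gamma(s)$. The final value $\mu z$ of $s$ is therefore an iterate of $\nu$, and $\nu\in S$.

Conversely, start from a point $(s,0,s^2)$ and jump with $n=s$ and $l=\Gamma(s)^2-s^2$. Then make $\Gamma(s)$ transfers, all of which have positive weight. The walk arrives at $(\Gamma(s),0,\Gamma(s)^2)$. If $\nu\in S$, repeating this produces an accepting walk. Proposition 1 completes the proof. ∎

### E. Proof of Theorem 3

Take $r=1$. Use theta blocks $x^1,\dots,x^s$ with frequency pairs $(\omega_l,0)$, and an oscillator $\zeta=\zeta_0e^{-i\kappa t}$. Let the output be $\langle\zeta\prod_l(1+x_0^l)\rangle$. By (10),

$$
c(\alpha)=\zeta_0\sum_{z\text{ solving (3)}}\ \prod_l a_l^{z_l(z_l+1)/2}\,b_l^{z_l(z_l-1)/2}.
$$

This vanishes identically if (3) has no solution. Otherwise it has order $1+\min|z|^2$. Proposition 1 gives (ii) and the first assertion of (i).

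In case (i), the $y^\alpha$ are extremals with zero control, zero costate and zero cost. The theorem of [1] also requires coercivity on the variations whose endpoint values are orthogonal to the tangent space of the endpoint values of the family.

Elements of $\ker\Lambda$ solve a linear ordinary differential equation, so they are determined by their values at $0$. The required subspace is therefore a closed complement of $\ker\Lambda$ in $H^1$, and (12) gives coercivity on it.

Finally, deciding whether $\omega_1z_1^2+\omega_2n=\kappa$ has a solution in natural numbers, for given positive integers $\omega_1,\omega_2,\kappa$, is NP-complete [22]. Writing $n$ as a sum of four squares gives an instance of (3) with $s=5$. This proves the hardness assertion. ∎

## V. CONCLUSION AND FUTURE WORK

### A. Conclusion

For regular extremals of polynomial problems, a test of finite order is necessary and sufficient for local optimality on every compact set, with no family of extremals supplied. For steady states of periodic problems with rational data, the only extremals this procedure cannot certify are the non-unique minimizers. In three or more independent variables, no procedure certifies all of those, even in the Morse–Bott case. Some information from outside the test, such as the family assumed in [1], is then indispensable.

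### B. Future Work

We have not settled whether local optimality for regular problems $(P_r)$ is decidable when $r=1$ or $r=2$. By Theorem 1, this is equivalent to the existence of an order, computable from the data, at which the test is conclusive. For $r=1$ the question resembles Poincaré's center problem, and the example shows that any such order must grow rapidly with the coefficients. The extension of Theorem 1 to problems with inequality constraints is also left open.
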